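# Active Regression under Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels are needed to solve linear regression when the residual is measured in an arbitrary symmetric norm, such as an Orlicz, Lorentz or top-$k$ norm. First, we show that a small non-adaptive set of labels determines the objective up to one unknown vector appended to the residual. Next, we derive approximation ratios of $2+\varepsilon$ for every symmetric norm, $4/3+\varepsilon$ for every Orlicz norm, and $1+\varepsilon$ for top-$k$ norms. The number of labels is given by an explicit formula in the fundamental function of the norm. We then prove that, for fixed accuracy, this formula is optimal for every symmetric norm, up to multiplying the dimension by a polylogarithmic factor. In addition, the constants $2$ and $4/3$ are sharp, since improving either one requires a constant fraction of all labels. Finally, among symmetric sequence norms, only multiples of $\ell_p$ with $p<\infty$ allow every ratio $1+\varepsilon$ with a sublinear number of labels.

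## 1 Introduction

Fitting a linear model from few labels is a basic task in machine learning, experimental design and scientific computing. In *active regression*, a design $A\in\mathbb R^{n\times d}$ is known, the labels $b\in\mathbb R^n$ are arbitrary, and the goal is to nearly minimize $\|b-Ax\|$ after reading few entries of $b$. For the $\ell_2$ norm, $O(d/\varepsilon)$ labels give the ratio $1+\varepsilon$ [8]. For $\ell_1$, $\widetilde O(d/\varepsilon^2)$ labels suffice [7, 16]. Musco, Musco, Woodruff and Yasuda [14] obtain the optimal dependence $d^{\max(1,p/2)}$ on the dimension for every $\ell_p$ norm, up to logarithms. They also treat losses that are sums over the rows.

Many objectives are not such sums. The conditional value-at-risk (CVaR) [17] averages the $k$ largest residuals, spectral risk measures [1] weight residuals by rank, and an Orlicz norm chooses its scale from the whole residual vector. All of these are symmetric norms. Regression under Orlicz and symmetric norms has been studied when every label is available [2, 18]. Row-sampling embeddings for Orlicz norms and related losses are given in [12, 14]. Through the argument of [10], such embeddings give a constant-factor active algorithm, but their $1+\varepsilon$ guarantee requires reading $b$.

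Chen and Dereziński [7] asked for the label complexity of losses beyond $\ell_p$, and [14, Problem 1.1] formulates the question for a general norm. To our knowledge, neither the number of labels nor the attainable ratio was known for symmetric norms. We determine the number of labels for each such norm and the best ratio for the class. The answer differs from the $\ell_p$ case because a few unseen outliers, which no linear model can fit, may still change which model is best. We make three contributions.

1. We show that few labels determine the objective up to a hidden direct summand. This gives the ratios $2+\varepsilon$ for symmetric norms, $4/3+\varepsilon$ for Orlicz norms, $2^{1-1/p}+\varepsilon$ for the Lorentz norm $\ell_{p,1}$, and $1+\varepsilon$ for CVaR.
2. We express the number of labels through the fundamental function, and prove a nearly matching lower bound for every symmetric norm, even for adaptive algorithms.
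3. We prove that $2$, $4/3$ and $2^{1-1/p}$ are sharp thresholds, below which $\Omega(n)$ labels are needed. We also show that the guarantee $1+\varepsilon$ characterizes $\ell_p$ among symmetric sequence norms.

**Organization.** Section 2 reviews symmetric norms. Section 3 states the results and the algorithm, Section 4 works out examples, and Section 5 concludes. All remaining proofs are in the appendices.

**Notation.** We assume $1\le d\le n$ and put $L:=1+\log n$. The rows of $A$ are $a_1,\dots,a_n$, and $\operatorname{col}A$ is its column space. For a finitely supported sequence $y$, let $y_1^*\ge y_2^*\ge\cdots$ be its sorted absolute values, and let $\mu_y(\theta):=\#\{i:|y_i|>\theta\}$. We write $u\oplus h$ for concatenation, $\mathbf 1_k$ for $k$ ones, and $y_S$ for $y$ with its entries outside $S$ set to zero. For $\pi:[n]\to[n]$, we put $(y\circ\pi)_i:=y_{\pi(i)}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

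## 2 Background

We recall the norms under study and their standard properties [3, 4].

**Symmetric norms.** A norm on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes. A symmetric norm given only on $\mathbb R^n$ extends to longer vectors by keeping the $n$ entries of largest absolute value. The top-$k$ norm is
$$K_k(y):=\sum_{i\le k}y_i^*=\int_0^\infty\min\{k,\mu_y(\theta)\}\,d\theta .$$
Ky Fan's dominance principle states that if $K_k(u)\le K_k(v)$ for all $k$, then $\|u\|\le\|v\|$ for every symmetric norm. In particular, symmetric norms are monotone in the absolute values of the entries.

**Orlicz and Lorentz norms.** Let $\phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\phi(0)=0$, and let $p\ge1$. The Orlicz (Luxemburg) norm and the Lorentz norm are
$$\|y\|_\phi:=\inf\Big\{\lambda>0:\sum_i\phi(|y_i|/\lambda)\le1\Big\},$$
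$$\|y\|_{p,1}:=\sum_i\big(i^{1/p}-(i-1)^{1/p}\big)y_i^*=\int_0^\infty\mu_y(\theta)^{1/p}\,d\theta .$$

**Fundamental function.** Put $\omega(k):=\|\mathbf 1_k\|$ and $\omega(0):=0$. By dominance, both $\omega(k)$ and $k/\omega(k)$ are nondecreasing, and
$$y_k^*\le \frac{K_k(y)}k\le\frac{\|y\|}{\omega(k)}.\tag{1}$$

## 3 Active Regression under Symmetric Norms

### 3.1 Definition

We call $\hat x$ an *$\alpha$-approximation* if $\|b-A\hat x\|\le\alpha\min_x\|b-Ax\|$.

**Definition 1.** The label complexity $Q_\alpha(n,d)$ is the least $Q$ for which some randomized, possibly adaptive algorithm reads at most $Q$ labels and, for every $(A,b)$, returns an $\alpha$-approximation with probability at least $2/3$.

**Definition 2.** For $D\ge1$, let
$$\Gamma(D):=\max\Big\{\frac lk\,\frac{\omega(k)^2}{\omega(l)^2}:\ 1\le k\le l\le n,\ \ \omega(l)^2\le D\,\omega(k)^2\Big\},\qquad N(D):=\min\{n,\,D\,\Gamma(D)\}.$$

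The function $\Gamma$ is nondecreasing and at least $1$. It measures how much more slowly than $\sqrt k$ the fundamental function can grow. In Theorems 1–3, the norm is arbitrary and may depend on $n$.

### 3.2 Structural Properties

The value $\|b-Ax\|$ cannot be estimated from few labels, because one unread entry can dominate it. The next theorem shows that all the missing information is contained in one vector that does not depend on $x$.

**Theorem 1 (Hidden summand).** *Let $\varepsilon\in(0,1/2]$. Algorithm 1 reads at most $N(CdL^{20}\varepsilon^{-4})$ labels, chosen non-adaptively, and outputs an affine map $u:\mathbb R^d\to\mathbb R^n$. With probability at least $0.9$, there is a vector $h$ with at most $\varepsilon n/\Gamma(1)$ nonzero entries such that*
$$(1-\varepsilon)\|b-Ax\|\le\|u(x)\oplus h\|\le(1+\varepsilon)\|b-Ax\|\qquad\text{for all }x\in\mathbb R^d.$$

For $\ell_1$, the vector $h$ only adds a constant to the objective, and the conclusion is the robust uniform convergence of [7]. For other norms, $h$ can move the minimizer. The proof is in Appendix B.

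### 3.3 Approximation Properties

It remains to choose one $x$ that is good for every possible $h$.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$. With $N(CdL^{20}\varepsilon^{-4})$ non-adaptive labels and probability at least $0.9$, one can find an $(\alpha+\varepsilon)$-approximation, where*

1. *$\alpha=2$ for every symmetric norm;*
2. *$\alpha=4/3$ for every Orlicz norm;*
3. *$\alpha=2^{1-1/p}$ for $\ell_{p,1}$;*
4. *$\alpha=1$ for $\ell_p$ and for the top-$k$ norms with $k\le n$.*

In cases 1, 3 and 4, the estimator minimizes $\|u(x)\|$. In case 2, it computes $\lambda_0=\min_x\|u(x)\|_\phi$ and refits at a larger scale:
$$\hat x\in\arg\min_x\sum_i\phi\Big(\frac{|u_i(x)|}{\frac43\lambda_0}\Big).\tag{2}$$
If $\lambda_0=0$, it returns a zero of $u$. The larger scale protects against outliers that the sample has missed. The proof is in Appendix C.

### 3.4 Minimax Optimality

We first show that the function $N$ is necessary for each norm separately.

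**Theorem 3 (Number of labels).** *For every symmetric norm and every $\alpha\ge1$ with $d\ge C\alpha^2L$,*
$$Q_\alpha(n,d)\ge c\,N\Big(\frac d{C\alpha^2L}\Big).$$

We next turn to the ratios. In the following two theorems, the norm and $d$ are fixed and $n\to\infty$. We say that $\phi$ has *growth $p$* if $\phi(st)\le C_\phi s^p\phi(t)$ for all $s\ge1$ and $t\ge0$.

**Theorem 4 (Sharp ratios).**

1. *For every $1\le\alpha<4/3$, there is an Orlicz function of finite growth whose norm satisfies $Q_\alpha(n,1)=\Omega(n)$.*
2. *For every $p>1$ and $1\le\alpha<2^{1-1/p}$, there is $d$ such that $\ell_{p,1}$ satisfies $Q_\alpha(n,d)=\Omega(n)$.*

For all these norms, Theorem 2 uses a number of labels that is polylogarithmic in $n$ (see Section 4). Letting $p\to\infty$ in part 2 shows that the universal constant $2$ is also sharp.

**Theorem 5 (Characterization of $\ell_p$).** *If a symmetric norm is a multiple of $\ell_p$ with $1\le p<\infty$, then $Q_{1+\varepsilon}(n,d)=o(n)$ for all $d$ and all $\varepsilon>0$. For every other symmetric norm, there is $\varepsilon>0$ with $Q_{1+\varepsilon}(n,1)=\Omega(n)$.*

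The first assertion is known [14]; our contribution is the converse. The proofs of Theorems 3–5 are in Appendix D.

**Remark 1.** CVaR at a fixed level is the top-$k$ norm with $k$ proportional to $n$. This norm changes with $n$, so Theorem 2(4) does not conflict with Theorem 5.

### 3.5 Computational Properties

**Layers.** A set $T\subseteq[n]$ *spans* row $i$ if $a_i=\sum_{j\in T}c_ja_j$ with $\|c\|_2\le1$. This is the notion behind volumetric spanners [11]. Disjoint spanning sets, without the norm constraint, are used for code sparsification in [13].

**Lemma 1.** *There are an integer $\beta\le CdL$ and a randomized polynomial-time procedure that, with probability at least $0.99$, partitions $[n]$ into layers $B_0,\dots,B_q$ as follows. We have $q\le2L$ and $|B_0|\le\beta$. For each $s\ge1$, there are at least $|B_s|/(4\beta)$ disjoint sets of size $\beta$, each of which spans every row of $B_s$.*

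**Sampling.** For a sufficiently large absolute constant $C_0$, set
$$\eta:=\frac{\varepsilon}{C_0L^4},\qquad \gamma:=\Gamma(2\beta/\eta^2),\qquad t:=\Big\lceil \frac{C_0L}{\eta^2}\Big\rceil,\qquad m:=\Big\lceil\frac{40\beta\gamma Lt}{\eta^2}\Big\rceil.\tag{3}$$
Call a layer $B$ *large* if $|B|>m$. Split each large layer into $m$ groups whose sizes differ by at most one. With $g:=|B|/m$, these sizes lie in $[g/2,2g]$. Choose one uniform representative from each group, independently. The *sampling map* $\pi$ sends each row of a large layer to its representative and fixes all other rows.

> **Algorithm 1.**
>
> 1. Compute the layers, and draw two independent sampling maps $\pi_0$ and $\pi$.
> 2. Read the labels in the ranges of $\pi_0$ and $\pi$.
> 3. Compute a pilot $x_0\in\arg\min_x\|(b-Ax)\circ\pi_0\|$. Let $r:=b-Ax_0$.
> 4. In each large layer, discard the $t$ representatives under $\pi$ with the largest $|r_i|$, breaking ties by index.
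> 5. Return $u$, where $u_i(x):=0$ if $\pi(i)$ was discarded, and $u_i(x):=(b-Ax)_{\pi(i)}$ otherwise.

Passing to the residual of a pilot, and setting aside the entries that no model can fit, follows [14].

**Computational complexity.** The estimators of Theorem 2 solve at most three convex problems in $d$ variables, which involve only the queried rows. All other steps take polynomial time.

## 4 Examples

**CVaR.** For the top-$k$ norm, $\omega(j)=\min(j,k)$. The maximum in Definition 2 is attained at the pair $(k,n)$, so $\Gamma\equiv n/k$ and $N(D)=\min\{n,Dn/k\}$. For fixed $\varepsilon$, CVaR regression at level $\delta=k/n$ thus needs $\min\{n,d/\delta\}$ labels, up to polylogarithmic factors.

**Lorentz norms.** Both $\ell_p$ and $\ell_{p,1}$ have $\omega(k)=k^{1/p}$, which gives $N(D)\asymp\min\{n,D^{\max(1,p/2)}\}$. They share the same label bound, while their threshold ratios are $1$ and $2^{1-1/p}$.

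**Orlicz norms.** Here $\omega(k)=1/\phi^{-1}(1/k)$. If $\phi$ has growth $p\ge2$, then $l/k\le C_\phi(\omega(l)/\omega(k))^p$ for $k\le l$. Hence $N(D)\le C_\phi D^{p/2}$. In particular, the Orlicz norm generated by the Huber function admits the ratio $4/3+\varepsilon$ with a number of labels nearly linear in $d$.

## 5 Conclusion

The fundamental function governs the number of labels needed for active regression under a symmetric norm. The attainable ratio depends on how the norm combines a visible residual with a hidden one. Its sharp value is $2$ for the class of symmetric norms and $4/3$ for the class of Orlicz norms. We have not optimized the powers of $L$ and $\varepsilon$, and they are worse than those known for $\ell_p$. The exact threshold for an individual Orlicz function other than a power is left open.

## Appendix A. Properties of the Layers

**Proof of Lemma 1.** The first step is the exchangeability argument for uniform sampling from [9]. Let $\tau:=\lceil CL\rceil$ and $\beta:=32d\tau$. Let $V$ be the set of unassigned rows, and suppose that $|V|>\beta$. For $i\in V$, let $p_i$ be the probability that a uniform $32d$-subset of $V$ spans $i$.

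Fix a set $U$ of $32d+1$ rows, and let $P$ be the orthogonal projector onto the column space of the corresponding submatrix. Then $a_i=\sum_{j\in U}P_{ij}a_j$ and $\sum_jP_{ij}^2=P_{ii}$. If $P_{ii}\le1/2$, solving for $a_i$ gives coefficients on $U\setminus\{i\}$ of squared norm $P_{ii}/(1-P_{ii})\le1$. Since $\operatorname{tr}P\le d$, at most $2d$ rows of $U$ are not spanned by the others. By exchangeability, the average of $1-p_i$ over $V$ is at most $1/16$. Thus at least half of the rows have $p_i\ge7/8$.

Estimate every $p_i$ from $\tau$ independent subsets, and let the next layer consist of the rows with estimate at least $3/4$. By Hoeffding's inequality, all estimates are accurate to $1/8$, except with probability $2ne^{-\tau/32}$. In that case, the layer contains at least half of $V$, and all its rows have $p_i\ge1/2$.

A uniform $\beta$-subset of $V$ can be coupled to contain $\tau$ independent uniform $32d$-subsets. It therefore spans the whole layer with probability at least $1-n2^{-\tau}\ge1/2$. Cut a random permutation of $V$ into $\lfloor|V|/\beta\rfloor$ blocks of size $\beta$. By averaging, some permutation has at least $|V|/(4\beta)$ blocks that span the layer.

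We repeat until $|V|\le\beta$, and call the remainder $B_0$. If a round fails to halve $V$, the algorithm stops and reads no labels. There are at most $2L$ rounds, and a union bound completes the proof. ∎

We use two standard counting results.

- **Dual Sudakov inequality** ([15]; see [6] for its use in row sampling). Suppose that $M$ has at most $n$ rows, each of Euclidean norm at most $1$. Then the image under $M$ of a Euclidean ball of radius $R$ is covered by $\exp(CLR^2/\eta^2)$ balls of radius $\eta$ in $\ell_\infty$.
- **Hyperplane arrangements.** For affine functions $f_1,\dots,f_J$ on $\mathbb R^e$, the vector $(\mathbf 1\{f_j>0\})_{j\le J}$ takes at most $(J+1)^e$ values.

**Lemma 2.** *Fix $r\in\mathbb R^n$, a layer $B\ne B_0$ and $k\in[n]$. Put $E_k:=4\beta\gamma Lk/|B|$.*

1. *If $E_k\le\eta^2/2$, then $|z_i|\le\eta/\omega(k)$ for all $i\in B$ and all $z\in\operatorname{col}A$ with $\|z\|\le1$.*
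2. *There is a family $\mathcal S_k$ of subsets of $B$, with $\log|\mathcal S_k|\le CL(1+E_k/\eta^2)$, that has the following property. For every $\theta\ge0$ and every $y=ar+z$ with $a\in\mathbb R$, $z\in\operatorname{col}A$ and $\|z\|\le1$, some $S\in\mathcal S_k$ satisfies*
$$\{i\in B:|y_i|>\theta+2\eta/\omega(k)\}\subseteq S\subseteq\{i\in B:|y_i|>\theta\}.$$

**Proof.** Let $\zeta:=\omega(k)z$ and $\vartheta:=\eta/\sqrt{2\beta}$. By (1), $\zeta_l^*\le\omega(k)/\omega(l)$. If $l>k$ and $\zeta_l^*>\vartheta$, then the pair $(k,l)$ is admissible in $\Gamma(\vartheta^{-2})=\gamma$. Hence $(\zeta_l^*)^2\le\gamma k/l$, and
$$\sum_i\min(\zeta_i^2,1)\,\mathbf 1\{|\zeta_i|>\vartheta\}\le k+\sum_{l=k+1}^n\frac{\gamma k}l\le\gamma Lk.$$
One of the disjoint spanning sets, say $T$, contributes at most $E_k$ to this sum. With $P:=\{i\in T:|\zeta_i|>1\}$, we obtain
$$|P|\le E_k,\qquad\|\zeta_{T\setminus P}\|_2^2\le E_k+\beta\vartheta^2=E_k+\eta^2/2.$$
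Since $T$ spans $B$, we have $\zeta_B=M_T\zeta_T$, where $M_T$ does not depend on $z$ and has rows of norm at most $1$. If $E_k\le\eta^2/2$, then $P=\varnothing$ and $\|\zeta_T\|_2\le\eta$. This proves part 1.

For part 2, the dual Sudakov inequality gives, for each $T$, a net of size $\exp(CL(1+E_k/\eta^2))$ containing a point $w$ with $\|M_T\zeta_{T\setminus P}-w\|_\infty\le\eta$. The vector $\xi:=M_T\zeta_P$ lies in a subspace of dimension at most $E_k$ that is determined by $(T,P)$. The set
$$S:=\{i\in B:|\omega(k)ar_i+w_i+\xi_i|>\omega(k)\theta+\eta\}$$
satisfies the required inclusions. For fixed $(T,P,w)$, it is determined by at most $2n$ affine inequalities in $(a,\theta,\xi)$, so it takes at most $(2n+1)^{E_k+2}$ values. There are at most $n$ choices of $T$ and $(n+1)^{E_k}$ choices of $P$. Multiplying these counts proves the claim. ∎

## Appendix B. Proof of Theorem 1

Condition on the success of Lemma 1, and fix $r\in\mathbb R^n$ independently of $\pi$. Order each large layer $B$ by decreasing $|r_i|$, breaking ties by index. Let $H_B$ be the initial segment that ends at the $t$-th representative, and let $H:=\bigcup_BH_B$. Step 4 discards a representative exactly when it belongs to $H$.

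**Proposition 1.** *With probability at least $0.99$, we have $|H|\le5tn/m$, and for every $z\in\operatorname{col}A$,*
$$\Big|\,\big\|\big((r+z)_{H^c}\circ\pi\big)\oplus r_H\big\|-\|r+z\|\,\Big|\le C\eta L^3\big(\|r\|+\|z\|\big),$$
*where $C$ does not depend on $C_0$.*

**Proof.** *Step 1: the good event.* Fix a large layer $B$, and write $g=|B|/m$ and $k_0:=|H_B|$. The number of representatives among the first $j$ rows is a sum of independent Bernoulli variables with mean in $[j/(2g),2j/g]$. Chernoff's bounds at $j=\lfloor tg/4\rfloor$ and $j=\lceil4tg\rceil$ give
$$tg/4\le k_0\le5tg,\tag{4}$$
except with probability $2e^{-ct}$. Summing (4) over the layers bounds $|H|$.

For a fixed $S\subseteq B$, the count $W(S):=|\pi^{-1}(S)|$ is a sum of independent variables in $[0,2g]$. Its mean is $|S|$ and its variance is at most $2g|S|$. Bernstein's inequality gives
$$\mathbb P\big(|W(S)-|S||>\eta|S|+\eta k\big)\le2\exp\big(-\eta^2k/(6g)\big).$$
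By (3), $E_k\le\eta^2k/(10tg)$. For $k\ge tg/4$, Lemma 2 therefore yields
$$\log|\mathcal S_k|\le \frac{CLk}{tg}\le\frac C{C_0}\cdot\frac{\eta^2k}g,\qquad\text{while}\qquad\frac{\eta^2k}g\ge\frac{C_0L}4.$$
Take a union bound over the large layers, over these $k\le n$, over $S\in\mathcal S_k$, and over all initial segments that could equal $H_B$. If $C_0$ is large, then with probability at least $0.99$, every large layer satisfies (4) and
$$\big|W(S\setminus H)-|S\setminus H|\big|\le\eta|S\setminus H|+\eta k\qquad(k_0\le k\le n,\ S\in\mathcal S_k).\tag{5}$$
We work on this event from now on.

*Step 2: distribution functions in one layer.* By scaling, it suffices to consider $y=ar+z$ with $a\ge0$ and $a\|r\|+\|z\|\le1$. For a large layer $B$, put
$$v:=y_{B\setminus H},\qquad \tilde v:=v\circ\pi,\qquad h_B:=ar_{H_B}.$$
By (4), $E_{k_0}\le\eta^2/2$. Lemma 2(1) then gives
$$\max_{i\in B}|z_i|\le\frac\eta{\omega(k_0)},\qquad\text{and hence}\qquad\|z_{H_B}\|\le\eta.\tag{6}$$
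By (1), $a|r_i|\le1/\omega(k_0)$ on $B\setminus H$. All entries of $v$ and $\tilde v$ are thus at most $2/\omega(k_0)$ in absolute value.

Lemma 2(2) and (5) show that, for $(w,w')=(v,\tilde v)$ and for $(w,w')=(\tilde v,v)$,
$$\mu_w\big(\theta+2\eta/\omega(k)\big)\le(1+2\eta)\,\mu_{w'}(\theta)+2\eta k\qquad(\theta\ge0,\ k_0\le k\le n).\tag{7}$$
Since $\|v\|\le1$, (1) gives $\mu_v(1/\omega(k))<k$. Together with (7), this implies
$$\mu_w(2/\omega(k))\le3k\qquad(w\in\{v,\tilde v\},\ k_0\le k\le n).\tag{8}$$

*Step 3: top-$j$ norms in one layer.* Fix $k\in[k_0,n]$ and $j\le k$. Define $k_{i+1}:=\min(2k_i,k)$ until $k_I=k$, so that $I\le2L$. Put $\theta_i:=2/\omega(k_i)$ for $i\le I$, and $\theta_{I+1}:=0$. Let $f_w:=\min(j,\mu_w)$. This function is nonincreasing and vanishes beyond $\theta_0$. Moreover, $f_w(\theta_{i+1})\le6k_i$, by (8) if $i<I$ and by $j\le k$ if $i=I$.

With $\Delta_i:=2\eta/\omega(k_i)$, inequality (7) at $k_i$ gives
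$$\int_{\theta_{i+1}}^{\theta_i}f_w\le\Delta_if_w(\theta_{i+1})+\int_{\theta_{i+1}}^{\theta_i}f_w(\theta+\Delta_i)\,d\theta\le(1+2\eta)\int_{\theta_{i+1}}^{\theta_i}f_{w'}+\frac{16\eta k_i}{\omega(k_i)}.$$
We sum over $i$, and use $k_i/\omega(k_i)\le k/\omega(k)$ and $K_j(v)\le k/\omega(k)$. This gives
$$|K_j(\tilde v)-K_j(v)|\le C\eta L\,\frac k{\omega(k)}\qquad(j\le k,\ k_0\le k\le n).\tag{9}$$

*Step 4: adding the hidden entries.* Let $\psi(k):=\min(k,n)/\omega(\min(k,n))$, which is nondecreasing. We claim that for every $k\ge1$,
$$|K_k(\tilde v\oplus h_B)-K_k(v\oplus h_B)|\le C\eta L\,\psi(k).\tag{10}$$
For $k\ge k_0$, this follows from (9) and the identity
$$K_k(w\oplus w')=\max_{0\le j\le k}\big(K_j(w)+K_{k-j}(w')\big).\tag{11}$$
Now let $k<k_0$. By (6), the absolute value of an entry of $v$ or $\tilde v$ exceeds that of any of the $k_0$ entries of $h_B$ on $H_B$ by at most $\eta/\omega(k_0)$. Both terms in (10) therefore lie between $K_k(h_B)$ and $K_k(h_B)+\eta k/\omega(k_0)$. This proves (10).

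*Step 5: combining the layers.* Let $\widetilde Y:=(y_{H^c}\circ\pi)\oplus ar_H$ and $Y:=y_{H^c}\oplus ar_H$. Layers that are not large contribute identically to both vectors. By (10) and (11),
$$|K_k(\widetilde Y)-K_k(Y)|\le\delta\,\psi(k)\quad\text{for all }k,\qquad\text{where }\delta:=C\eta L^2.$$
The nonincreasing vector $e:=(1/\omega(l))_{l\le n}$ satisfies $K_k(e)\ge\psi(k)$. Each of its dyadic blocks has norm at most $1$, so $\|e\|\le2L$. Since $K_k(\widetilde Y)\le K_k(Y^*+\delta e)$, dominance gives $\|\widetilde Y\|\le\|Y\|+2L\delta$. The same holds with $Y$ and $\widetilde Y$ exchanged. Finally, $Y$ is a rearrangement of $y-z_H$, and $\|z_H\|\le2L\eta$ by (6). ∎

We also need a crude bound for the pilot.

**Lemma 3.** *For every fixed $y\in\mathbb R^n$, we have $\mathbb E\|y\circ\pi\|\le2L\|y\|$.*

**Proof.** The layer-cake formula and the triangle inequality give $\|w\|\le\int_0^\infty\omega(\mu_w(\theta))\,d\theta$. We have $\mathbb E\mu_{y\circ\pi}(\theta)=\mu_y(\theta)$, and $\omega(j)\le(1+j/k)\,\omega(k)$ for all $j\ge0$ and $k\ge1$. Hence
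$$\mathbb E\|y\circ\pi\|\le2\int_0^\infty\omega(\mu_y(\theta))\,d\theta=2\sum_{k\le n}y_k^*\big(\omega(k)-\omega(k-1)\big)\le2\|y\|\sum_{k\le n}\frac1k.$$
The last step uses (1) and $\omega(k-1)\ge(1-1/k)\,\omega(k)$. ∎

**Proof of Theorem 1.** We bound the error of the pilot as in [10]. Let $x^\star$ be optimal, with value $\mathrm{OPT}$. Proposition 1 with $r=0$, together with monotonicity, gives $\|z\circ\pi_0\|\ge\|z\|/2$ on $\operatorname{col}A$ with probability at least $0.99$. By Lemma 3 and Markov's inequality, $\|(b-Ax^\star)\circ\pi_0\|\le200L\,\mathrm{OPT}$ with probability at least $0.99$. On these events,
$$\|A(x_0-x^\star)\|\le2\|(A(x_0-x^\star))\circ\pi_0\|\le4\|(b-Ax^\star)\circ\pi_0\|\le800L\,\mathrm{OPT}.$$
Thus $r=b-Ax_0$ satisfies $\|r\|\le801L\,\mathrm{OPT}$.

Condition on $\pi_0$, apply Proposition 1 to this $r$, and put $h:=r_H$. For $z=A(x_0-x)$, we have $r+z=b-Ax$ and $(r+z)_{H^c}\circ\pi=u(x)$. Moreover,
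$$\|r\|+\|z\|\le2\|r\|+\|b-Ax\|\le CL\|b-Ax\|.$$
The relative error is therefore at most $C\eta L^4\le\varepsilon$ when $C_0$ is large. The total failure probability, including that of Lemma 1, is at most $0.04$. By (3), $|H|\le5tn/m\le\varepsilon n/\gamma\le\varepsilon n/\Gamma(1)$.

The number of labels is at most $n$, and also at most $2(q+1)m\le D\gamma$, where $D:=CdL^{20}\varepsilon^{-4}$. We may take $D\ge2\beta/\eta^2$, so that $\gamma\le\Gamma(D)$. The number of labels is then at most $N(D)$. ∎

## Appendix C. Proof of Theorem 2

By Theorem 1, an $\alpha$-approximate minimizer of $x\mapsto\|u(x)\oplus h\|$ is an $\alpha(1+\varepsilon)/(1-\varepsilon)$-approximation. After rescaling $\varepsilon$, it suffices to analyze this objective. In cases 1, 3 and 4, let $\hat x$ minimize $\|u(x)\|$, and let $x$ be arbitrary.

*Case 1.* The triangle inequality and monotonicity give
$$\|u(\hat x)\oplus h\|\le\|u(x)\|+\|h\|\le2\|u(x)\oplus h\|.$$

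*Case 3.* By Minkowski's inequality,
$$\|u\oplus h\|_{p,1}=\int_0^\infty(\mu_u+\mu_h)^{1/p}\ge\big(\|u\|_{p,1}^p+\|h\|_{p,1}^p\big)^{1/p}\ge2^{1/p-1}\big(\|u\|_{p,1}+\|h\|_{p,1}\big).$$
This replaces the factor $2$ in case 1 by $2^{1-1/p}$.

*Case 4.* For $\ell_p$, the quantity $\|u\oplus h\|$ is a nondecreasing function of $\|u\|$. For the top-$k$ norm, $\Gamma(1)\ge n/k$, so $h$ has $j\le\varepsilon k$ nonzero entries. Then
$$(1-\varepsilon)K_k(u)+\|h\|_1\le K_{k-j}(u)+\|h\|_1\le K_k(u\oplus h)\le K_k(u)+\|h\|_1.$$
Thus $\hat x$ is optimal up to the factor $1/(1-\varepsilon)$.

*Case 2.* If $\lambda_0=0$, then $u(\hat x)=0$ and $\hat x$ is optimal. Otherwise, rescale so that $\lambda_0=1$, and define
$$\Phi(w,s):=\sum_i\phi(|w_i|/s),\qquad G(s):=\min_x\,s\,\Phi(u(x),s).$$
Convexity of $\phi$ gives $\Phi(w,\kappa s)\le\Phi(w,s)/\kappa$ for $\kappa\ge1$, so $G$ is nonincreasing. The perspective $(w,s)\mapsto s\Phi(w,s)$ is jointly convex and $u$ is affine, so $G$ is convex. Also, $G\ge0$ and $G(1)\le1$.

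Fix $x$, and let $\lambda:=\|u(x)\oplus h\|_\phi\ge1$. Then $\Phi(h,\lambda)\le1-G(\lambda)/\lambda$. For the estimator (2),
$$\Phi\big(u(\hat x)\oplus h,\tfrac43\lambda\big)\le\frac{\Phi(u(\hat x),\frac43)}\lambda+\frac34\Phi(h,\lambda)\le\frac34+\frac3{4\lambda}\Big(G(\tfrac43)-G(\lambda)\Big).$$
It remains to show that $G(4/3)-G(\lambda)\le\lambda/3$. For $\lambda\le4/3$, the left side is nonpositive. For $\lambda>4/3$, convexity on $[1,\lambda]$ gives
$$G(\tfrac43)-G(\lambda)\le\frac{\lambda-4/3}{\lambda-1}\big(G(1)-G(\lambda)\big)\le\frac{\lambda-4/3}{\lambda-1}\le\frac\lambda3.$$
The last inequality is equivalent to $(\lambda-2)^2\ge0$. Hence $\|u(\hat x)\oplus h\|_\phi\le\frac43\lambda$. ∎

## Appendix D. Proofs for Minimax Optimality

### D.1 Number of labels

**Proof of Theorem 3.** Write $Q:=Q_\alpha(n,d)$. First, $Q\ge d$. Indeed, take $I_d$ with Gaussian labels and pad both with zeros. The optimum is zero, and attaining it requires all $d$ labels.

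*Parameters.* Let $D:=d/(C\alpha^2L)$, let $(k,l)$ attain $\Gamma(D)$, and put $\rho:=\omega(l)/\omega(k)$. Define the positive integers
$$R:=\lfloor l/k\rfloor,\quad \sigma:=\min\{\lfloor D/\rho^2\rfloor,\lfloor n/R\rfloor\},\quad \nu:=\min\{k,\lfloor n/(\sigma R)\rfloor\},\quad s:=\lceil k/(2\nu)\rceil.$$
Then $M:=\sigma R\ge N(D)/4$, $M\nu\le n$, and $k/2\le s\nu\le k$. Since $R\le n/k$, we have $\nu\ge k/(2\sigma)$. It follows that $s\le\sigma\le d$.

*The design.* Split the coordinates into $\sigma$ blocks of dimension $\lfloor d/\sigma\rfloor\ge C\alpha^2\rho^2L/2$. In each block, choose $R$ unit vectors whose pairwise inner products are at most $1/(100\alpha\rho)$ in absolute value. For large $C$, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Call these $M$ vectors *types*. The matrix $A$ contains $\nu$ copies of each type and is padded with zero rows.

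*The labels.* Partition the blocks into $s$ groups, each containing at least $M/(2s)$ types. In each group, plant one uniformly chosen type, independently. Let $S$ be the set of planted types. The label is $1$ on copies of types in $S$ and $0$ elsewhere.

Take $x$ to be the sum of the planted vectors. Its residual has at most $sR\nu\le l$ nonzero entries, each at most $1/(100\alpha\rho)$ in absolute value. Every $\alpha$-approximation $\hat x$ therefore has cost at most $\omega(l)/(100\rho)=\omega(k)/100$.

Let $\hat S$ be the set of types $a$ with $\langle a,\hat x\rangle\ge1/2$. If $|\hat S\triangle S|\ge s/10$, the cost is at least $\frac12\omega(\lceil s/10\rceil\nu)\ge\omega(k)/40$. Success thus implies $|\hat S|\le2s$ and $|\hat S\cap S|\ge0.9s$.

*A search bound.* Let the algorithm also query the types in $\hat S$ whenever $|\hat S|\le2s$. It then makes at most $Q+2s\le3Q$ queries, and finds at least $0.6s$ planted types in expectation.

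Fix a group, and condition on the algorithm's randomness and on the other groups. Until the planted type is found, the order of queries in this group is fixed. The planted type is therefore among the first $M/(20s)$ queries to the group with probability at most $1/10$. At most $60sQ/M$ groups receive more than $M/(20s)$ queries. Hence $0.6s\le0.1s+60sQ/M$, which gives $Q\ge M/120\ge N(D)/480$. ∎

### D.2 Sharp ratios

The next lemma shows that a hidden summand is unavoidable.

**Lemma 4.** *Let $u:\mathbb R^d\to\mathbb R^{n_0}$ be affine, and let $h^1,\dots,h^J$ have at most $k$ nonzero entries each. Suppose that every $x$ is an $\alpha$-approximate minimizer of $\|u(\cdot)\oplus h^j\|$ for at most half of the indices $j$. Then $Q_\alpha(n,d)\ge(n-n_0)/(6k)$ for $n\ge n_0+k$.*

**Proof.** Realize $u$ as the residual of $n_0$ rows, and append $n-n_0$ zero rows. Choose $j$ uniformly, and place the entries of $h^j$ as labels at uniformly random positions among the zero rows. Compare the algorithm with its run when these labels are all zero, using the same randomness. With $Q$ queries, the two runs differ with probability at most $Qk/(n-n_0)$. The output of the second run is independent of $j$. The success probability is thus at most $1/2+Qk/(n-n_0)$, and it must be at least $2/3$. ∎

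**Proof of Theorem 4.** *Part 1.* For an integer $k\ge2$, let $\phi(t):=\max(t,t^k)/k$, which has growth $k$. The definition of the norm gives
$$\max\{\|y\|_1/k,\ k^{-1/k}\|y\|_\infty\}\le\|y\|_\phi\le\max\{\|y\|_1/k,\ \|y\|_\infty\}.$$
For $x\in\mathbb R$, take
$$u(x):=(1+x)\oplus(1-x)\mathbf 1_k,\qquad h^1:=0,\qquad h^2:=\mathbf 1_{2k}.$$
Under $h^1$, the point $x=0$ costs at most $(k+1)/k$, while every $x\ge1/3$ costs at least $\frac43k^{-1/k}$. Under $h^2$, the point $x=1$ costs at most $2(k+1)/k$, while every $x\le1/3$ costs at least $8/3$. Every $x$ thus has ratio at least $\frac43k^{-1/k}\frac k{k+1}$ in one of the two instances. This exceeds $\alpha$ for large $k$, and Lemma 4 applies.

*Part 2.* Fix $\delta\in(0,1)$ and an integer $J\ge2$. Choose positive integers $k_1,\dots,k_J$ whose partial sums $s_j$ satisfy $s_{j-1}\le\delta^pk_j$. Put $h^j:=k_j^{-1/p}\mathbf 1_{k_j}$. The Lorentz weights are decreasing, so any placement of the entries gives a lower bound on the norm. Placing block $j$ at positions $s_{j-1}+1,\dots,s_j$ gives
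$$\Big\|\bigoplus_jc_jh^j\Big\|_{p,1}\ge\sum_j|c_j|\,\frac{s_j^{1/p}-s_{j-1}^{1/p}}{k_j^{1/p}}\ge(1-\delta)\sum_j|c_j|.$$
Let $u(x):=\bigoplus_jx_jh^j$ on the affine space $\{\sum_jx_j=1\}$, which has dimension $d=J-1$. Under $h^j$, the $j$-th coordinate vector costs $\|h^j\oplus h^j\|_{p,1}=2^{1/p}$.

For any $x$, at least half of the indices $j$ satisfy $|x_j|\le2\|x\|_1/J$. For such $j$, delete block $j$ from $u(x)$ and use $\|x\|_1\ge1$. This gives
$$\|u(x)\oplus h^j\|_{p,1}\ge(1-\delta)\Big(1+\sum_{i\ne j}|x_i|\Big)\ge(1-\delta)\Big(2-\frac2J\Big).$$
For small $\delta$ and large $J$, the right side exceeds $\alpha2^{1/p}$, and Lemma 4 applies. ∎

### D.3 Characterization of $\ell_p$

**Proof of Theorem 5.** The first assertion also follows from Theorem 2(4) and Section 4. For the converse, normalize $\omega(1)=1$. For $k\ge2$ and a finitely supported $h$, consider the convex functions $F(w):=\|w\|$ and $G(w):=\|w\oplus h\|$ on $\mathbb R^k$. Both are Lipschitz and differentiable almost everywhere.

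*Case 1: for some $k$ and $h$, the gradients of $F$ and $G$ exist and are linearly independent at some point $w$.* Choose $v$ with
$$\langle\nabla F(w),v\rangle<0<\langle\nabla G(w),v\rangle,$$
and let $u(x):=w+xv$ for $x\in\mathbb R$. By convexity,
$$F(u(x))\ge F(w)>\min F\circ u\quad(x\le0),\qquad G(u(x))\ge G(w)>\min G\circ u\quad(x\ge0).$$
For some $\varepsilon>0$, no $x$ is therefore a $(1+\varepsilon)$-approximate minimizer of both. Lemma 4 with the hidden vectors $0$ and $h$ gives $Q_{1+\varepsilon}(n,1)=\Omega(n)$.

*Case 2: for all $k$ and $h$, $\nabla G$ is a multiple of $\nabla F$ wherever both exist.* This is the remaining case, since $\nabla F$ never vanishes. For $\rho>0$, let $\Psi_\rho(w):=\rho w/\|w\|$. By polar coordinates and Fubini's theorem, for almost every $\rho$, both $F$ and $G$ are differentiable at $\Psi_\rho(w)$ for almost every $w$. By homogeneity of $F$, the map $\Psi_\rho$ is differentiable at such $w$.

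Since $F\circ\Psi_\rho$ is constant, the chain rule gives $\nabla(G\circ\Psi_\rho)=0$ almost everywhere. The function $G\circ\Psi_\rho$ is locally Lipschitz on the connected set $\mathbb R^k\setminus\{0\}$, so it is constant. By continuity, this holds for every $\rho$. Thus replacing a block of a vector by any block of equal norm preserves the norm.

This property is Bohnenblust's characterization of $\ell_p$ norms [5], and we recall the short argument. Replacing each of $k$ copies of $\mathbf 1_j$ by the single entry $\omega(j)$ gives $\omega(jk)=\omega(j)\omega(k)$. Comparing powers of $k$ with powers of $2$ and using monotonicity, we get $\omega(k)=k^{1/p}$ for some $p\in[1,\infty]$.

If $p<\infty$, an entry $(j/k)^{1/p}$ can be replaced by $j$ entries equal to $k^{-1/p}$. The norm then agrees with $\ell_p$ on a dense set, and hence everywhere.

If $p=\infty$, then $\omega\equiv1$, and monotonicity shows that the norm is $\ell_\infty$. Take $A=\mathbf 1_n$ and $b=\pm e_i$, with a uniform sign and a uniform coordinate vector $e_i$. The optimum is $1/2$, and every $x$ that does not have the correct sign costs at least $1$. With $Q$ queries, the nonzero label is found with probability at most $Q/n$. The success probability is at most $1/2+Q/n$, so $Q_\alpha(n,1)\ge n/6$ for every $\alpha<2$. ∎
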